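# Sharp Free-Energy Gaps for the Lipschitz Loss Landscape of One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-loss paths between wide ReLU networks are known to exist, but they may all pass through a region of negligible volume. We determine how severe such bottlenecks can be for one-hidden-layer networks with a convex Lipschitz loss and an $\ell_1$ penalty on the output layer. For width $m$ and input dimension $n$, we (i) construct connecting paths with any energy gap $\epsilon\gtrsim m^{-1/2}$ that compress volume by at most $m^{O(n/\epsilon^2)}$; (ii) deduce an isoperimetric inequality for the Gibbs measure at temperatures $T\le 1/m$, with free-energy gap $\widetilde O(m^{-1/2}+(nT)^{1/3})$, or $\widetilde O(m^{-1}+(nT)^{1/2})$ for smooth losses; (iii) prove that both rates are optimal up to logarithmic factors, already in polylogarithmic dimension. The second term in each rate is an entropic barrier that widening does not remove.

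**Keywords:** ReLU networks, loss landscape, sublevel set connectivity, entropic barriers, isoperimetry, Lipschitz losses

## 1 Introduction

Connectivity of sublevel sets is often offered as a reason why local search succeeds on wide networks. Freeman and Bruna (2017) showed that one-hidden-layer ReLU networks with quadratic loss can be joined by paths whose excess loss, the *energy gap*, vanishes with the width $m$. Baturin (2026a) stated the corresponding result for convex Lipschitz losses with an $\ell_1$ penalty, with gap $O(m^{-\zeta})$ for some $\zeta<1/n$. The revised version (Baturin, 2026b) proves $O(m^{-1/(n+1)})$ uniformly over bounded levels, and $O(m^{-1/(n-1)})$ at a fixed level above the infinite-width optimum.

These constructions route every path through one reference network, so they say nothing about how wide the passage is. A noisy algorithm is obstructed by a narrow passage just as it is by a high one, and such *entropic barriers* have been observed between modes joined by low-loss paths (Di Carlo et al., 2025). We strengthen the connectivity theorem so that it controls height and volume together, under the same structural assumptions.

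**Contributions.**

1. **Connectivity with volume control.** Two networks can exchange places while their total loss rises by $O(l^{-1/2})$ and volume is compressed by at most $m^{O(nl)}$, for any $l\le m/3$ (Theorem 2). For a fixed gap and dimension, the compression is polynomial in the width. Discarding the volume statement recovers the earlier theorem with the dimension-free exponent $\zeta=1/2$ (Corollary 3).

2. **The gap at positive temperature.** We bound the isoperimetric constant of the Gibbs measure for every data distribution with finite second moments (Theorem 4). At large width, Langevin dynamics has relaxation time $\exp(\widetilde O(n^{1/3}T^{-2/3}))$.

3. **Matching lower bounds.** The absolute loss and the Huber loss attain the two upper bounds, jointly in $m$, $n$ and $T$, up to logarithms (Theorem 6).

## 2 Preliminary

**Network model.** Let $n\ge2$, $m\ge3$ and $\sigma(t)=\max(t,0)$. A network is a point $\vartheta=(w_i,\theta_i)_{i\le m}$ of $\mathcal W=(S^{n-1}\times\mathbb R)^m$, with output
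$$\Phi_\vartheta(x)=\sum_{i=1}^m\theta_i\,\sigma(w_i\cdot x).$$
We give $\mathcal W$ the product Riemannian metric. Volume is the product of uniform probability measures $dw$ on the spheres and Lebesgue measures on the lines. Put $\mathcal W_B=\{\vartheta:\|\theta\|_1\le B\}$.

**Loss function and regularization.** The loss $\mathcal L(y,\cdot)\ge0$ is convex and $L$-Lipschitz. We call it *smooth* if its derivative is also $H$-Lipschitz, as for the logistic and Huber losses. For $\kappa>0$, set
$$R(f)=\mathbb E\,\mathcal L(Y,f(X)),\qquad F(\vartheta)=R(\Phi_\vartheta)+\kappa\|\theta\|_1 .$$
We assume that $F_0=R(0)$ and $D=\|\mathbb E XX^\top\|_{\rm op}^{1/2}$ are finite.

**Free-energy gap.** The Gibbs measure at temperature $T$ is $\pi(d\vartheta)\propto e^{-F(\vartheta)/T}d\vartheta$. Let $K_T$ be the least constant such that
$$\iint|\varphi(\vartheta)-\varphi(\vartheta')|\,d\pi\,d\pi\le K_T\int|\nabla\varphi|\,d\pi \tag{1}$$
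for all bounded Lipschitz $\varphi$. Thus a cut that splits $\pi$ into masses $p$ and $1-p$ has weighted area at least $2p(1-p)/K_T$. The *free-energy gap* is
$$\epsilon(T)=T\log K_T.$$

Cheeger's inequality gives $\operatorname{Var}_\pi\varphi\le4K_T^2\int|\nabla\varphi|^2d\pi$. Hence the Langevin diffusion with generator $T\Delta-\nabla F\cdot\nabla$ has relaxation time at most $4T^{-1}e^{2\epsilon(T)/T}$. As $T\to0$, relaxation times are classically governed by the energy gap (Holley et al., 1989). At positive temperature, $\epsilon(T)$ also accounts for narrow passages.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\phi_w=\sigma(w\cdot X)$. Then $\|\phi_w\|\le D$ and $\|\phi_w-\phi_{w'}\|\le D|w-w'|$. In Sections 3 and 4, constants $C$ depend only on upper bounds for $L,D,F_0,\kappa,1/\kappa,B$ and, for smooth losses, $H$. The notation $\widetilde O$ hides logarithmic factors.

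## 3 Lipschitz Convex Loss: Paths with Volume Control

We move two networks at once and let them trade neurons. Trading a neuron permutes coordinates of $\mathcal W^2$, so it preserves both volume and total penalty. Keeping a complementary configuration in this way is the encoding idea of Jerrum and Sinclair (1989). The following lemma controls the total risk.

**Lemma 1 (Exchange inequality).** *For $f,f',e\in L^2$ and $0<s<1$, the quantity*
$$R\big((1-s)f+sf'+e\big)+R\big(sf+(1-s)f'-e\big)-R(f)-R(f')$$
*is at most $2L\|e\|$. For a smooth loss it is also at most $H\|e\|^2/(4s(1-s))$.*

**Proof** The first bound follows from convexity and the Lipschitz property. For the second, fix $(X,Y)$ and put $\ell=\mathcal L(Y,\cdot)$, $a=s(f'-f)+e$ and $b=(1-s)(f'-f)-e$. The integrand is
$$\ell(f+a)+\ell(f+b)-\ell(f)-\ell(f+a+b)=-\int_0^a\!\!\int_0^b\ell''(f+u+v)\,dv\,du\le H\max(-ab,0).$$
Since $e=(1-s)a-sb$, we have $e^2\ge-4s(1-s)ab$. ■

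**Theorem 2 (Connectivity with volume control).** *Let $B\ge1$ and let $1\le l\le m/3$ be an integer. Put $\epsilon_l=Cl^{-1/2}$, or $\epsilon_l=Cl^{-1}\log(2l)$ for a smooth loss. To every pair $x=(\vartheta,\vartheta')\in\mathcal W_B^2$ one can assign a random $Cm$-Lipschitz path*
$$\Gamma^x=(\gamma,\gamma'):[0,1]\to\mathcal W^2$$
*from $(\vartheta,\vartheta')$ to $(\vartheta',\vartheta)$ with the following properties.*

*(a) Almost surely, for all $t$,*
$$F(\gamma_t)+F(\gamma'_t)\le F(\vartheta)+F(\vartheta')+\epsilon_l.$$

*(b) For every $t$ and every Borel function $G\ge0$,*
$$\int_{\mathcal W_B^2}\mathbb E\,G(\Gamma^x_t)\,dx\le m^{Cnl}\int_{\mathcal W^2}G(x)\,dx.$$

**Proof** Order the indices by decreasing $c_i=|\theta_i|+|\theta_i'|$. Let $I_0$ consist of the first $l$ indices and $I_1$ of the next $2l$. Then
$$\max_{i\notin I_0}c_i\le 2B/l,\qquad\sum_{i\notin I_0}c_i^2\le4B^2/l. \tag{2}$$
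All choices below, including shortest arcs on the sphere, are made by fixed Borel rules.

**Step 1: Vacating $l$ slots.** Split $I_1$ into $l$ couples. In each couple, toss a fair coin to select one index. In both networks, double the output weight at that index and set the weight at the other index to zero.

The expected penalty is unchanged. By (2), each output changes by a centered random function with expected squared norm at most $8D^2B^2/l$. The expected total loss therefore rises by at most $Cl^{-1/2}$. For a smooth loss it rises by at most $C/l$, because the first-order term has mean zero.

Fix an outcome $(\tilde\vartheta,\tilde\vartheta')$ that is no worse than average, and move to it linearly. Since $F$ is convex in the output weights, the same bound holds along the segment. Match each $i\in I_0$ with its own vacated index $j(i)$. Let $I_2$ be the set of indices that are neither in $I_0$ nor vacated.

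**Step 2: The exchange.** For $i\in I_0$, turn slot $j(i)$ to direction $w_i'$ in the first network and to $w_i$ in the second. This leaves the loss unchanged. Draw independent uniform $U_1,\dots,U_m\in(0,1)$, and run a clock $s$ from $0$ to $1$.

- For $i\in I_0$, the first network has weights $(1-s)\theta_i$ and $s\theta_i'$ in slots $i$ and $j(i)$. The second has weights $(1-s)\theta_i'$ and $s\theta_i$.
- When $s=U_i$ with $i\in I_2$, pause the clock and swap the $i$th neurons. To do so, shrink both weights to zero, turn both directions, and regrow the exchanged weights.

Outside the pauses the total penalty is constant. The two outputs have the form in Lemma 1, with $f=\Phi_{\tilde\vartheta}$, $f'=\Phi_{\tilde\vartheta'}$ and
$$e_s=\sum_{i\in I_2}(\mathbf 1_{U_i\le s}-s)\Delta_i,\qquad\Delta_i=\tilde\theta_i'\phi_{w_i'}-\tilde\theta_i\phi_{w_i}.$$
During a pause, the total loss exceeds its value at the end of that pause by at most $C/l$.

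By (2), $V:=\sum_{i\in I_2}\|\Delta_i\|^2\le16D^2B^2/l$. The process $e_s/(1-s)$ is an $L^2$-valued martingale with second moment $Vs/(1-s)$. Doob's inequality gives
$$\mathbb E\sup_{s\le s_0}\|e_s\|^2\le8s_0V\qquad(s_0\le1/2). \tag{3}$$
The symmetry $U_i\mapsto1-U_i$ gives the same bound near $s=1$. By Lemma 1, the expected maximal rise in total loss is at most $Cl^{-1/2}$.

For a smooth loss, use the first bound of Lemma 1 on $(0,1/(2l)]$, where (3) gives $C/l$. Cover $[1/(2l),1/2]$ by at most $\log_2(2l)$ intervals $[s_0/2,s_0]$ with $s_0\le 1/2$. On each of them, the second bound and (3) give $8HV$. Treat $s\ge1/2$ symmetrically. The expected maximal rise is then at most $Cl^{-1}\log(2l)$.

In either case, condition $U$ on the event that the maximal rise is at most twice this bound. For every $x$, the event has probability at least $1/2$.

**Step 3: Restoring the labels.** At $s=1$, each slot $i\in I_0$ has weight zero. In the first network, turn this slot to $w_i'$, transfer the weight from slot $j(i)$ to it linearly, and turn slot $j(i)$ to $w'_{j(i)}$. Do the symmetric operation in the second network. The loss is constant, and we reach $(\tilde\vartheta',\tilde\vartheta)$. Reversing Step 1 with the networks interchanged leads to $(\vartheta',\vartheta)$.

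Call the resulting path the base path. It satisfies (a), has length at most $Cm$, and stays in $\mathcal W_{4B}^2$. Let $S_{U,k}$ be the map on $\mathcal W^2$ that swaps the neurons at the $k$ indices with smallest $U_i$. By construction:

($*$) Each point of the base path agrees with $S_{U,k}x$, for some $0\le k\le m$, outside a set $J$ of at most $3l+1$ indices.

**Step 4: Thickening the path.** Give each of the $2m$ neurons an independent perturbation. It consists of a tangent vector uniform in the ball of radius $1/m$ and an independent scalar uniform in $[-m^{-2},m^{-2}]$. The vector acts on the direction through the exponential map, and the scalar is added to the output weight.

On $[0,\frac13]$, scale the perturbations up from zero. On $[\frac13,\frac23]$, follow the base path at constant speed, carrying the tangent vectors by parallel transport. On $[\frac23,1]$, scale the perturbations back to zero. This defines a $Cm$-Lipschitz path $\Gamma^x$. The perturbations change the loss by at most $C/m$, so (a) holds.

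For one neuron, the perturbation at any scale is a Markov kernel that commutes with orthogonal maps and translations. It therefore preserves volume. This proves (b), with factor $1$, on the first and last thirds.

At full scale the kernel has density at most $A=(4m)^{n+1}$. Indeed, the exponential map has Jacobian at least $2^{-(n-2)}$ on the ball used, and the area of $S^{n-1}$ is at most $2n$ times the volume of the unit ball of $\mathbb R^{n-1}$.

Fix $t$ in the middle third. Remove the conditioning on $U$ at the cost of a factor $2$, and then fix $U$. Parallel transport is an isometry, so $\Gamma_t^x$ is obtained from the current base point by applying the kernel independently to each neuron.

Consider those $x$ for which ($*$) holds with a given $(k,J)$. On the $2|J|$ neurons indexed by $J$, bound the kernel density by $A$, and integrate the corresponding coordinates of $x$ over a set of volume at most $(2B)^{2|J|}$. On the other neurons, both $S_{U,k}$ and the kernel preserve volume. These $x$ thus contribute at most $(2BA)^{2|J|}\int G$. Summing over $(k,J)$ gives the factor
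$$2(m+1)^{3l+2}(2BA)^{6l+2}\le m^{Cnl}.\qquad■$$

**Corollary 3 (Energy gap).** *Any two networks with $F\le\lambda$ are joined by a path on which $F\le\lambda+Cm^{-1/2}$. For a smooth loss the excess is at most $Cm^{-1}\log m$. Here $B=\max(1,\lambda/\kappa)$.*

**Proof** Since $F$ is continuous and $F\ge\kappa\|\theta\|_1$, it has a global minimizer $\vartheta^*\in\mathcal W_B$. Apply Theorem 2 to $(\vartheta,\vartheta^*)$ with $l=\lfloor m/3\rfloor$. As $F(\gamma_t')\ge F(\vartheta^*)$, part (a) gives $F(\gamma_t)\le F(\vartheta)+\epsilon_l$. Join both networks to $\vartheta^*$ in this way. ■

## 4 Landscape Smoothing at Positive Temperature

In Theorem 2, increasing $l$ lowers the path but narrows it. The temperature determines the best compromise.

**Theorem 4 (Free-energy gap).** *Suppose $mT\le1$ and $nT\log m\le1$. Then*
$$\epsilon(T)\le C\Big(m^{-1/2}+(nT\log m)^{1/3}\Big).$$
*For a smooth loss,*
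$$\epsilon(T)\le C\Big(m^{-1}+(nT)^{1/2}\Big)\log m .$$

**Proof**

**Step 1: Reduction to bounded output weights.** Conditionally on the directions, $\theta$ has a log-concave law. Integration by parts shows that $\theta\cdot\nabla_\theta F$ has conditional mean $mT$. Convexity gives
$$\kappa\|\theta\|_1\le F\le F_0+\theta\cdot\nabla_\theta F.$$
Take $B=\max(1,2(F_0+1)/\kappa)$. Then $\|\theta\|_1$ has conditional mean at most $B/2$, and $\mathcal W_B$ has conditional probability at least $1/2$.

We use the inequality of Kannan et al. (1995); see also Bobkov (1999). It states that every log-concave probability measure $\mu$ on $\mathbb R^m$ satisfies the analogue of (1) with constant $C_0\int|\theta|\,d\mu$, where $C_0$ is absolute.

Given $\vartheta\sim\pi$, keep its directions and resample its output weights from their conditional law restricted to $\mathcal W_B$. The result $\bar\vartheta$ has law at most $2\pi|_{\mathcal W_B}$. The cited inequality gives
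$$\mathbb E|\varphi(\vartheta)-\varphi(\bar\vartheta)|\le C_0B\int|\nabla\varphi|\,d\pi.$$
Hence the left side of (1) is at most
$$2C_0B\int|\nabla\varphi|\,d\pi+4\iint_{\mathcal W_B^2}|\varphi(\vartheta)-\varphi(\vartheta')|\,d\pi\,d\pi .$$

**Step 2: Integration along the paths.** By approximation, assume that $\varphi$ is $C^1$. Let $\Pi$ be the density of $\pi\otimes\pi$. Theorem 2(a) says that $\Pi(x)\le e^{\epsilon_l/T}\Pi(\Gamma_t^x)$. By Theorem 2(b), the last double integral is therefore at most
$$Cm\,e^{\epsilon_l/T}\int_0^1\!\!\int_{\mathcal W_B^2}\mathbb E\big[|\nabla\varphi(\gamma_t)|\,\Pi(\Gamma^x_t)\big]\,dx\,dt\le Cm\,e^{\epsilon_l/T}m^{Cnl}\int|\nabla\varphi|\,d\pi.$$
Consequently,
$$\epsilon(T)\le\epsilon_l+CnlT\log m\qquad(1\le l\le m/3).$$

**Step 3: Choice of $l$.** Take the smaller of $\lfloor m/3\rfloor$ and $\lceil(nT\log m)^{-2/3}\rceil$. For a smooth loss, replace the latter by $\lceil(nT)^{-1/2}\rceil$. ■

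## 5 Sharpness

We construct problems in which a network gains almost nothing until about $l$ neurons lie near a low-dimensional subspace. Each such neuron costs a factor $e^{-cn}$ in volume. In this section, $c,C>0$ are absolute constants.

### 5.1 A Target That Needs Most of Its Neurons

For large $l$, put $p=4\lceil\log_2l\rceil$ and $q=\lceil p\log_2(2l+1)\rceil+1$. Let $\xi\in\mathbb R^q$ have independent coordinates with density proportional to $(\sin(x/6)/x)^6$.

These coordinates are symmetric and have a finite fourth moment. Their characteristic function $\chi$ is a normalized sixfold convolution of $\mathbf 1_{[-1/6,1/6]}$. Thus $\chi\ge0$, $\chi(s)=0$ for $|s|\ge1$, and $\chi(s)\ge1-Cs^2$. Hölder's inequality gives $c\le\mathbb E\sigma(v\cdot\xi)\le C$ for all unit vectors $v$.

**Lemma 5 (Bounded test functions).** *Let $l$ be large, and let $\mu$ be a probability measure on the unit ball of $\mathbb R^q\times\mathbb R$. There are $k_1,\dots,k_l\in\{\pm1\}^q$, distinct up to sign, such that the function*
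$$h(x)=\frac1l\sum_{j=1}^l\sigma(k_j\cdot x/\sqrt q)$$
*has the following property. For every $J\subset\{1,\dots,l\}$ with $|J|\ge l/4$, there is $r_J:\mathbb R^q\to[-1,1]$ such that, with $\eta_l=l^{-1/2}(\log l)^{-3}$:*

1. *$\mathbb E[r_J(\xi)h(\xi)]\le-\eta_l$;*
2. *$\mathbb E[r_J(\xi)\sigma(v\cdot\xi)]\ge\eta_l$ for every unit $v$ with $\operatorname{sign}v\notin\{\pm k_j:j\in J\}$;*
3. *$\int\big(\mathbb E[r_J(\xi)\sigma(v\cdot\xi+th(\xi))]\big)^2\mu(dv,dt)\le C/l$.*

**Proof** Choose the $k_j$ independently and uniformly. A nontrivial integer combination of them vanishes with probability at most $2^{-q}$. Hence, with probability at least $1/2$, no such combination with coefficient $\ell_1$ norm at most $p$ vanishes.

Let $\bar h$ be the mean of $h$ over this choice. The mean of $\|h-\bar h\|^2$ is at most $C/l$. The functions $\sqrt2\cos(k\cdot\xi)$, with $k\in\{\pm1\}^q$ taken up to sign, are orthonormal. By Bessel's and Markov's inequalities, we can therefore fix a choice that also satisfies
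$$\|h-\bar h\|^2\le \frac Cl,\qquad\sum_{j=1}^l\int\big(\mathbb E[\cos(k_j\cdot\xi)\,\sigma(v\cdot\xi+t\bar h(\xi))]\big)^2d\mu\le Cl2^{-q}. \tag{4}$$

Put $\Psi=\sum_{j\in J}\cos(k_j\cdot\xi)$. The characteristic function of $\xi$ vanishes at every nonzero integer vector. So, up to order $p$, the moments of $\Psi$ are those of a sum of cosines of independent uniform angles, as in the theory of lacunary series (Rudin, 1960). In particular, $\|\Psi\|\le\sqrt l$ and $\mathbb E\Psi^p\le(pl)^{p/2}$. With $M=2\sqrt{pl}$ and $\hat\Psi=\Psi\mathbf 1_{|\Psi|\le M}$, we obtain
$$\|\Psi-\hat\Psi\|\le l2^{-p/2}\le1/l.$$

Symmetry and the identity $|x|=\frac1\pi\int_{\mathbb R}(1-\cos sx)s^{-2}ds$ give, for $k\in\{\pm1\}^q$,
$$\mathbb E[\sigma(v\cdot\xi)\cos(k\cdot\xi)]=-\frac1{2\pi}\int_{\mathbb R}\prod_{i=1}^q\chi\big((k-sv)_i\big)\,\frac{ds}{s^2}.$$
This quantity is always nonpositive, and it is zero unless $\operatorname{sign}v=\pm k$. For $v=k/\sqrt q$ it equals
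$$-\frac1{2\pi\sqrt q}\int\chi(1-s)^qs^{-2}ds\le-c/q.$$
Thus $\mathbb E[\Psi h]\le-c_0/q$ for an absolute $c_0>0$, while $\mathbb E[\Psi\sigma(v\cdot\xi)]=0$ for the vectors in item 2.

Choose an absolute $c_1\in(0,1]$ with $c_1\mathbb Eh\le c_0/2$, and set
$$r_J=(\hat\Psi+c_1/q)/(2M).$$
Items 1 and 2 hold with margin $(c/q-C/l)/(2M)$, which is at least $\eta_l$ for large $l$.

Finally, (4) and Cauchy–Schwarz give
$$\int\big(\mathbb E[\Psi\,\sigma(v\cdot\xi+th)]\big)^2d\mu\le Cl^22^{-q}+2l\|h-\bar h\|^2\le C.$$
Replacing $\Psi$ by $\hat\Psi+c_1/q$ changes the inner expectation by at most $C$. Dividing by $4M^2$ proves item 3. ■

### 5.2 The Lower Bound

**Theorem 6 (Optimality).** *Let $\mathcal L(y,u)=\rho(u-y)$. Take either $\rho(t)=|t|$ and $\alpha=1$, or the Huber function $\rho(t)=\max_{|b|\le1}(bt-b^2/2)$ and $\alpha=2$. Put $\Lambda=\log(1/T)$, and suppose*
$$m_0\le m\le1/T,\qquad\Lambda^{10}\le n\le\Lambda^{-10}/T,$$
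*where $m_0$ is an absolute constant. Then there are a data distribution and a penalty $\kappa$, with $D,F_0,\kappa,1/\kappa\le C$, for which*
$$\epsilon(T)\ge\Lambda^{-10}\Big(m^{-\alpha/2}+(nT)^{\alpha/(\alpha+2)}\Big).$$

**Proof** Set
$$l=\min\Big(m-1,\ \big\lfloor(nT\Lambda^{19/2})^{-2/(\alpha+2)}\big\rfloor\Big),\qquad a_0=l^{-\alpha/2}\Lambda^{-8}.$$
Taking $m_0$ large makes both $\Lambda$ and $l$ large, and $o(\cdot)$ refers to this limit. We have
$$a_0/T\ge nl\Lambda^{3/2},\qquad\text{and also}\qquad a_0/T\le Cnl\Lambda^{3/2}\ \text{ if }l<m-1. \tag{5}$$
Moreover, $\sqrt m=o(nl)$. This is clear if $l=m-1$, and otherwise it follows from $m\le1/T\le Cnl^2\Lambda^{19/2}$. Both terms in the claimed rate are at most $l^{-\alpha/2}$. It therefore suffices to prove $\epsilon(T)\ge ca_0\Lambda^{-3/2}$.

**Step 1: The data.** The inputs lie in a coordinate subspace $\mathbb R^q\times\mathbb R^q\times\mathbb R$ of $\mathbb R^n$, with points $(x^1,x^2,x^0)$. Write $\bar w=(v^1,v^2,t)$ for the projection of a direction $w$ onto this subspace. Take $h$ from Lemma 5, with $\mu$ the law of $(v^1,t)$ under $dw$. Define two networks of width $l+1$ by
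$$f^1(x)=h(x^1)-\sigma(x^0),\qquad f^2(x)=h(x^2)-\sigma(-x^0),$$
and put $A=1+|f^1|+|f^2|$. Let $(X,Y_0)$ be the following mixture.

| Probability | $X$ | $Y_0$ |
|---|---|---|
| $2/7$ | standard Gaussian in $(x^1,x^2)$ | $A(X)$ |
| $1/7$ each | standard Gaussian in $x^1$ alone, $x^2$ alone, or $x^0$ alone | $-A(X)$ |
| $1/7$ each | $X^1=(\xi,0,h(\xi))$ or $X^2=(0,\xi,-h(\xi))$ | $0$ |

Define
$$Q(f)=\mathbb E\big[\rho(f(X)-Y_0)-\rho(Y_0)+\operatorname{sign}(Y_0)f(X)\big].$$
On the Gaussian components the integrand is nonnegative, and it vanishes where $|f|\le A-1$. Both $f^1$ and $f^2$ vanish at $X^1$ and $X^2$. Hence $Q$ is $2$-Lipschitz in $L^2$, and
$$Q(0)=Q(f^1)=0,\qquad Q(f)\ge\frac17\sum_{b=1}^2\mathbb E\rho(f(X^b)). \tag{6}$$
With $g=1/(7\sqrt{2\pi})$, we also have $\mathbb E[\operatorname{sign}(Y_0)\phi_w]=g\psi(w)$, where
$$\psi(w)=2|(v^1,v^2)|-|v^1|-|v^2|-|t|,\qquad|\psi(w)|\le|\bar w|.$$

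Let $\kappa=g-a$, with $a\in[-a_0,a_0]$ to be chosen. For a single neuron put
$$d=1-\operatorname{sign}(\theta)\psi(w)\ge0,\qquad u(w,\theta)=\kappa|\theta|-g\theta\psi(w)=|\theta|(gd-a).$$
Call a neuron *typical* if $|\bar w|\le1/2$. Since $q\le C\Lambda^2$, concentration on the sphere shows that the atypical directions have measure at most $e^{-cn}$. For typical neurons, $c|\theta|\le u\le C|\theta|$.

Let $\nu$ be the probability measure on typical neurons with density $z^{-1}e^{-u/T}$. Then $cT\le z\le CT$. Define the labels by
$$Y=Y_0+\bar f(X),\qquad\bar f(x)=m\int\theta\,\sigma(w\cdot x)\,d\nu .$$
Since $\|\bar f\|\le CmT\le C$, the parameters $D,F_0,\kappa,1/\kappa$ are bounded. Up to an additive constant,
$$F(\vartheta)=\sum_iu(w_i,\theta_i)+Q(\Phi_\vartheta-\bar f).$$
Thus $\pi(E)=\mathcal Z(E)/\mathcal Z(\mathcal W)$, where
$$\mathcal Z(E)=z^{-m}\int_E\exp\Big(-\frac1T\Big[\sum_iu(w_i,\theta_i)+Q(\Phi_\vartheta-\bar f)\Big]\Big)d\vartheta.$$

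**Step 2: The total weight.** Under $\nu^{\otimes m}$, the mean of $\|\Phi_\vartheta-\bar f\|$ is at most $CT\sqrt m$. Jensen's inequality and (6) give
$$\mathcal Z(\mathcal W)\ge e^{-C\sqrt m}=e^{-o(nl)}. \tag{7}$$

For a second bound, restrict the first $l+1$ neurons to lie near those of $f^1$, within $T$ in direction and within $T/m$ in weight. This set has volume at least $e^{-Cnl\Lambda}$. The neurons of $f^1$ have $d=0$ and total absolute weight $2$, so the restricted neurons satisfy $\sum u\le-2a+CT$.

Draw the remaining neurons from $\nu$. The mean of $\|\Phi_\vartheta-\bar f-f^1\|$ is then at most $CT(\sqrt m+l)$. Jensen's inequality gives
$$\mathcal Z(\mathcal W)\ge\exp(2a/T-Cnl\Lambda). \tag{8}$$

**Step 3: The weight of incomplete networks.** For $b\in\{1,2\}$, call a neuron *$b$-aligned* if $|v^b|\ge4/5$, and let $N_b$ count these neurons. Let $E_k$ be the set of networks with $N_1,N_2\le3l/4$ and at least $k$ atypical neurons. We claim that
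$$\mathcal Z(E_k)\le2\cdot4^l\exp\Big(\frac{Ca_0}{T\Lambda^2}-cnk\Big). \tag{9}$$

For each network in $E_k$ there are sets $J_1,J_2$ of size at least $l/4$ such that no $b$-aligned neuron has $\operatorname{sign}v^b\in\{\pm k_j:j\in J_b\}$. There are at most $4^l$ such pairs of sets. Fix one, and call a neuron *allowed* if it obeys this restriction. Put
$$\omega=14a_0\sqrt l\,\Lambda^3=o(1),\qquad\tau(w)=\frac\omega7\sum_{b=1}^2\mathbb E\big[r_{J_b}(\xi)\,\sigma(w\cdot X^b)\big],\qquad\bar\tau=\int\theta\,\tau(w)\,d\nu.$$
The function $\tau$ is $C\omega$-Lipschitz in $\bar w$. Also $|\tau|\le C\omega$ and $|\bar\tau|\le CT$.

Bound $\rho$ below by its supporting line of slope $\omega r_{J_b}(\xi)$. Then (6) yields
$$Q(\Phi_\vartheta-\bar f)\ge\sum_i\big(\theta_i\tau(w_i)-\bar\tau\big)-Ca_0\Lambda^{-2}. \tag{10}$$
The last term is needed only for the Huber loss, where $\omega^2=196a_0\Lambda^{-2}$.

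We next show that every allowed neuron with $\theta\ne0$ satisfies
$$\operatorname{sign}(\theta)\,\tau(w)\ge2a_0-C\omega d. \tag{11}$$
Note that $\omega\eta_l/7\ge2a_0$. There are three cases.

- Suppose $\theta<0$. Then $d\ge1-|t|+\frac12|(v^1,v^2)|$, so $\bar w$ is within $2d$ of one of the points $(0,0,\pm1)$. At both points, $\tau\le-2a_0$ by item 1 of Lemma 5.
- Suppose $\theta>0$ and the neuron is aligned, say $1$-aligned. Since $|(v^1,v^2)|\le|v^1|+(\sqrt2-1)|v^2|$, we have $d\ge1-|v^1|+\frac16|v^2|+|t|$. So $\bar w$ is within $6d$ of $(v^1/|v^1|,0,0)$. At that point, $\tau\ge2a_0$ by item 2.
- Suppose $\theta>0$ and the neuron is not aligned. Then $\psi(w)\le\max_b|v^b|$ gives $d\ge1/5$, and (11) follows from $|\tau|\le C\omega$ and $2a_0\le\omega$.

By (11), allowed neurons satisfy $u+\theta\tau\ge a_0|\theta|$.

After we insert (10), the integral defining $\mathcal Z$ factors over neurons. An allowed atypical neuron contributes at most
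$$z^{-1}e^{\bar\tau/T}e^{-cn}\,\frac{2T}{a_0}\le \frac{Ce^{-cn}}{a_0}.$$
For a typical neuron, use $e^{-x}\le1-x+x^2e^{|x|}$ and item 3 of Lemma 5. Its contribution is
$$\int e^{-(\theta\tau-\bar\tau)/T}d\nu\le\exp\Big(C\int\tau^2dw\Big)\le e^{C\omega^2/l}.$$
Since $m\le1/T$, we have $m\omega^2/l\le Ca_0/(T\Lambda^2)$. Since $\log(m/a_0)=o(n)$, we also have
$$\sum_{j\ge k}\binom mj\Big(\frac{Ce^{-cn}}{a_0}\Big)^j\le2e^{-cnk/2}.$$
This proves (9).

When $a=-a_0$, every neuron already satisfies $u\ge a_0|\theta|$. The same count, using only $Q\ge0$, then gives
$$\mathcal Z(\text{at least }k\text{ atypical neurons})\le2e^{-cnk}. \tag{12}$$
When $a=a_0$, the estimates (5), (8) and (9) give
$$\pi(E_0)\le e^{-a_0/T}. \tag{13}$$

**Step 4: The cut.** Fix a smooth $[0,1]$-valued function $\chi_0$ that equals $0$ on $[0,3/4]$ and $1$ on $[4/5,1]$. Put $\tilde N_b=\sum_i\chi_0(|v_i^b|)$. Then $N_b\le\tilde N_b$ and $|\nabla\tilde N_b|\le C\sqrt m$. No neuron contributes to both sums, so $\tilde N_1+\tilde N_2$ is at most the number of atypical neurons.

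*Case $l<m-1$.* Let $\varphi$ be the function of $\tilde N_1+\tilde N_2$ that equals $0$ below $l/4$, equals $1$ above $l/2$, and is linear in between. Its transition region lies in $E_{l/4}$. By (5), (7) and (9), this region has mass at most $\delta:=e^{-cnl}$ for every $a$.

At $a=-a_0$, (7) and (12) give $\int\varphi\,d\pi<1/2$. At $a=a_0$, we have $\{\varphi<1\}\subset E_0$, so (13) gives $\int\varphi\,d\pi>1/2$. The integral is continuous in $a$ by dominated convergence. Choose $a$ so that it equals $1/2$.

*Case $l=m-1$.* Take $a=a_0$. Let $\varphi$ be the function of $\tilde N_1-\tilde N_2$ that equals $0$ below $-1$, equals $1$ above $1$, and is linear in between. On the transition region, $N_b\le(m+1)/2\le3l/4$. By (13), this region has mass at most $\delta:=e^{-a_0/T}$.

The problem is invariant under $(x^1,x^2,x^0)\mapsto(x^2,x^1,-x^0)$, which interchanges $\tilde N_1$ and $\tilde N_2$. Hence again $\int\varphi\,d\pi=1/2$.

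In both cases, the sets $\{\varphi=0\}$ and $\{\varphi=1\}$ each have mass at least $1/3$, while $\int|\nabla\varphi|\,d\pi\le C\sqrt m\,\delta$. Therefore $K_T\ge c/(\sqrt m\,\delta)$. By (5), this gives $\epsilon(T)\ge ca_0\Lambda^{-3/2}$. ■

The same $\varphi$ has variance at least $1/9$ and satisfies $\int|\nabla\varphi|^2d\pi\le Cm\delta$. The Langevin relaxation time thus obeys a lower bound of the same exponential order.

## 6 Related Work

The closest results are those of Freeman and Bruna (2017) and Baturin (2026a,b), from which we take the use of vacated neurons and output-layer convexity. Corollary 3 improves Baturin's uniform rate for every $n\ge2$, and the fixed-level rate for $n\ge4$. Those works do not consider volume or positive temperature. Our random halving is a form of Maurey's sampling argument (Pisier, 1981) and is close to the dropout paths of Kuditipudi et al. (2019) and Shevchenko and Mondelli (2020). Exact connectivity results at widths tied to the sample size include Nguyen (2019) and Kim et al. (2024).

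Chewi et al. (2024) and Wang (2024) prove log-Sobolev inequalities, uniform in the width, for convex mean-field energies with $T$ of order $1/m$. They require a uniform smoothness bound on the interaction between neurons, which fails for nonsmooth losses and for unbounded trainable output weights. Theorem 6 at $T=1/m$ shows that in the present model the worst-case relaxation time is stretched-exponential in $m$, even for the Huber loss and polylogarithmic $n$.

Di Carlo et al. (2025) give empirical evidence for entropic barriers along connecting paths. Rubin et al. (2023) describe first-order transitions in two-layer networks using methods of statistical physics. The first case of our lower bound is a rigorous finite-size instance of such a transition.

## 7 Discussion and Limitations

Up to logarithms, the two terms of Theorem 4 cross at width $(nT)^{-2/3}$, or $(nT)^{-1/2}$ for smooth losses. Below this width, adding neurons lowers the worst-case barrier. From there up to $m=1/T$, it does not. At $T=1/m$, for example, the worst-case free-energy gap is of order $(n/m)^{1/3}$ up to logarithms, although the energy gap is $O(m^{-1/2})$. Bounds on path height alone therefore underestimate the obstruction.

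The lower bound uses a distribution that depends on $m$, $n$ and $T$, and it needs $n\ge\log^{10}(1/T)$. Better exponents may hold in fixed dimension or for particular data. We have not optimized the logarithmic factors. Our results concern scalar outputs and one hidden layer, and the dynamical consequences are for continuous-time Langevin dynamics.

## 8 Conclusion

For convex Lipschitz losses with an $\ell_1$ penalty, one-hidden-layer ReLU networks can be connected by low-loss paths with controlled loss of volume. Up to logarithms, the worst-case free-energy gap is $m^{-1/2}+(nT)^{1/3}$, and it is $m^{-1}+(nT)^{1/2}$ for smooth losses. In the range $m\le1/T$, widening reduces the first term and leaves the second unchanged.

## References

S. Baturin. Asymptotic smoothing of the Lipschitz loss landscape in overparameterized one-hidden-layer ReLU networks. arXiv:2602.17596, original version, 2026a.

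S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, revised version, 2026b.

S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 1999.

S. Chewi, A. Nitanda, and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440, 2024.

L. Di Carlo, C. Goddard, and D. J. Schwab. Entropic confinement and mode connectivity in overparameterized neural networks. arXiv:2512.06297, 2025.

C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, 1989.

M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 1989.

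R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.

S. Kim, A. Mishkin, and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. arXiv:2411.07729, 2024.

R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

N. Rubin, I. Seroussi, and Z. Ringel. Grokking as a first order phase transition in two layer networks. arXiv:2310.03789, 2023.

W. Rudin. Trigonometric series with gaps. *Journal of Mathematics and Mechanics*, 1960.

A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.

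S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283, 2024.
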